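# On the Price of Continuity in Tracking-Type Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close to optimal a control can be if it has to depend continuously on the desired state and the desired control of a tracking-type problem. For every non-affine, weak-to-weak continuous control-to-state map between uniformly convex and uniformly smooth spaces, the infimum $\rho$ of the approximation factors that continuous maps can guarantee is shown to exceed one. For quadratic objectives in Hilbert spaces, we prove $1+\alpha^2\le\rho\le(1-\alpha^2)^{-1}$, where $\alpha$ measures the nonconvexity of the graph. For the distributed $L^2$-control of $-\Delta y+\beta(y)\ni u$ with a monotone $\beta$ that is convex or concave, we compute $\rho$ exactly and show that a linear feedback law attains it. For the obstacle problem with a constant obstacle, $\rho$ tends to two as the Tikhonov parameter tends to zero.

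## 1. Introduction

The subject of this paper is the approximate solution of the problems

$$
\min_{u\in U}\ J(u;z):=\|S(u)-y_d\|_Y^p+\nu\|u-u_d\|_U^p \tag{P}
$$

by maps that are continuous in the target $z=(y_d,u_d)\in Y\times U$. We work under the following hypotheses.

**Assumption 1.1.**

1. $Y$ and $U$ are real Banach spaces that are uniformly convex and uniformly smooth.
2. $p\in(1,\infty)$ and $\nu>0$ are fixed.
3. $S\colon U\to Y$ is not affine, and $u_n\rightharpoonup u$ implies $S(u_n)\rightharpoonup S(u)$.

Let $V(z)$ be the optimal value of (P). We call a norm-continuous map $F\colon Y\times U\to U$ a *solver* and say that it has *factor* $r\ge1$ if

$$
J(F(z);z)\le r\,V(z)\qquad\forall z\in Y\times U.
$$

The *price of continuity* $\rho\in[1,\infty]$ is the infimum of the factors of all solvers, with $\inf\emptyset=\infty$. Examples of solvers are neural operators with continuous activation functions and algorithms that perform a fixed number of continuous steps.

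Christof and Hafemeyer [3] proved that, under Assumption 1.1, (P) has several global solutions for some $z$ and that no solver has factor one. See [9] for earlier semilinear examples of nonuniqueness and [14] for related arguments in trajectory control. These results do not exclude $\rho=1$, in which case an arbitrarily small loss of optimality would restore stability. This does happen for some projection problems. The unit sphere of an infinite-dimensional Hilbert space, for instance, admits continuous near-best approximations of any accuracy, since it is a retract of the ball.

Our aim is to determine how far the instability theorem of [3] can be strengthened. We show that $\rho>1$ always holds under Assumption 1.1 (Theorem 2.2). For $p=2$ and Hilbert spaces, we give bounds from both sides (Theorem 2.3) that determine the leading term of $\rho-1$ as $\nu\to\infty$ (Corollary 2.4). Our main result, Theorem 3.2, concerns the equation $-\Delta y+\beta(y)\ni u$ with $Y=U=L^2(\Omega)$ and $p=2$. If $\beta$ is monotone and convex or concave, and its slopes range from $a$ to $b\le\infty$, then

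$$
\rho=\frac{2}{1+\cos\Big(\arctan\big(\sqrt\nu(\lambda_1+b)\big)-\arctan\big(\sqrt\nu(\lambda_1+a)\big)\Big)},
$$

where $\lambda_1$ is the first Dirichlet eigenvalue of $\Omega$. An optimal solver is obtained by solving one monotone equation. The same construction has a factor below two for every maximal monotone $\beta$ with $0\in\beta(0)$. This guarantee holds for all targets, whereas criteria for exact global optimality such as that of [1] require a small adjoint state.

Several of our tools come from earlier work. Continuous near-best approximations are studied in [4] and [12], and the qualitative statement $\rho>1$ is close in spirit to these papers. Lemma 2.1 adapts the classical fixed point argument for Chebyshev sets and suns [5, 13]. The upper bound in Theorem 2.3 uses Michael's iteration for paraconvex sets [6], see also the Hilbert space refinement in [10, Proposition 3.4]. The optimal solver is a frequency-dependent version of Minty's parametrization [7], and a related factor two appears in preconditioners for linear problems [8]. To our knowledge, the two-sided estimate and the exact values of $\rho$ are new.

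Section 2 contains the abstract bounds, and Section 3 treats the elliptic problem. In Section 4, we apply the results to the three PDE examples of [3] and give an example in which finitely many solvers together do no better than one. Section 5 lists the questions that remain open.

## 2. Lower and Upper Bounds in the Abstract Setting

We equip $Z:=Y\times U$ with the norm $\|(y,u)\|:=(\|y\|_Y^p+\nu\|u\|_U^p)^{1/p}$. This space is uniformly convex and uniformly smooth, see [3, proof of Theorem 2.3]. Let

$$
M:=\{(S(u),u)\mid u\in U\},\qquad d(z):=\operatorname{dist}(z,M).
$$

The set $M$ is weakly sequentially closed. It is not convex because $S$ is not affine. For a solver $F$, we write $\Phi(z):=(S(F(z)),F(z))$. Then $\Phi\colon Z\to M$ is norm-to-weak continuous, and

$$
J(F(z);z)=\|z-\Phi(z)\|^p,\qquad V(z)=d(z)^p.
$$

The lower bounds of this section rest on the following observation.

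**Lemma 2.1 (Worst Case on a Ball).** *Under Assumption 1.1, every solver satisfies*

$$
\sup_{\|z-x\|\le R}\|z-\Phi(z)\|\ \ge\ R+d(x)\qquad\forall x\in Z\setminus M,\ R>0.
$$

*Proof.* Suppose that the supremum is smaller than $R+\delta$ for some $\delta\in(0,d(x))$. Then $\Phi$ maps the ball into

$$
M_0:=\{m\in M\mid\|m-x\|\le 2R+\delta\},
$$

which is weakly compact by reflexivity and the Eberlein–Šmulian theorem. The weakly open sets $\{m\mid\langle z^*,x-m\rangle>\delta\}$ with $\|z^*\|\le1$ cover $M_0$. Choose a finite subcover, given by $z_1^*,\dots,z_N^*$, and let $Q$ be the quotient map onto the finite-dimensional space $E:=Z/\bigcap_i\ker z_i^*$. Then

$$
\|Q(x-m)\|_E>\delta\qquad\forall m\in M_0 .
$$

Each $e\in E$ has a unique preimage $\Lambda(e)$ with $\|\Lambda(e)\|=\|e\|_E$. The map $\Lambda$ is continuous, because metric projections onto closed subspaces of uniformly convex spaces are continuous. Hence

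$$
e\mapsto R\,\frac{Q\big(x-\Phi(x+\Lambda(e))\big)}{\big\|Q\big(x-\Phi(x+\Lambda(e))\big)\big\|_E}
$$

is a continuous self-map of the closed ball of radius $R$ in $E$. By Brouwer's theorem, it has a fixed point $e$. For $z:=x+\Lambda(e)$, we have $\|z-x\|=\|e\|_E=R$, and $Q(x-\Phi(z))$ is a positive multiple of $e$. Thus

$$
\|z-\Phi(z)\|\ge\|e+Q(x-\Phi(z))\|_E=R+\|Q(x-\Phi(z))\|_E>R+\delta,
$$

which is a contradiction. ∎

**Theorem 2.2 (Uniform Suboptimality of Solvers).** *Under Assumption 1.1, we have $\rho>1$. Moreover, there are $x\in Z$ and $c,R_0>0$ such that every solver satisfies*

$$
\sup_{\|z-x\|\le R}\big(J(F(z);z)-V(z)\big)\ge cR^{p-1}\qquad\forall R\ge R_0 .
$$

*Proof.* Since $M$ is closed and not convex, there are $x\notin M$ and $h\in Z$ with $x\pm h\in M$. Put $\delta:=d(x)$ and let $\mu$ be the modulus of smoothness of $Z$. For $\|z-x\|\le R$, we have

$$
d(z)\le\tfrac12\big(\|z-x+h\|+\|z-x-h\|\big)\le R+R\,\mu(\|h\|/R).
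$$

As $\mu(\tau)=o(\tau)$, the right-hand side is at most $R+\delta/2$ for all $R$ larger than or equal to some $R_0$. On such a ball, $V\le(R+\delta/2)^p$, while Lemma 2.1 gives $\sup J(F(z);z)\ge(R+\delta)^p$. Therefore

$$
\rho\ge\Big(\frac{R_0+\delta}{R_0+\delta/2}\Big)^p>1,
$$

and the second claim holds with $c=p\delta/2$. ∎

For the rest of this section, let $Y$ and $U$ be Hilbert spaces and $p=2$. For a finite convex combination $x=\sum_i\theta_im_i$ of points $m_i\in M$, set $\sigma^2:=\sum_i\theta_i\|m_i-x\|^2$. Then

$$
\sum_i\theta_i\|z-m_i\|^2=\|z-x\|^2+\sigma^2\qquad\forall z\in Z. \tag{1}
$$

We define $\alpha\in(0,1]$ as the supremum of $d(x)/\sigma$ over all such combinations with $\sigma>0$. This is Michael's constant of paraconvexity [6] with the radius of an enclosing ball replaced by the standard deviation.

**Theorem 2.3 (Two-Sided Estimate).** *Let Assumption 1.1 hold with Hilbert spaces and $p=2$. Then*

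$$
1+\alpha^2\le\rho\le\frac1{1-\alpha^2},
$$

*where the right-hand side is $\infty$ for $\alpha=1$.*

*Proof.* Consider a convex combination with $\delta:=d(x)>0$. By (1), $V(z)\le R^2+\sigma^2$ whenever $\|z-x\|\le R$. Lemma 2.1 thus yields $\rho\ge(R+\delta)^2/(R^2+\sigma^2)$. For $R=\sigma^2/\delta$, this reads $\rho\ge1+\delta^2/\sigma^2$, which proves the lower bound.

Now let $\alpha<1$ and fix $\eta\in(1,1/\alpha)$. The open sets $\{z\mid\|z-m\|<\eta\,d(z)\}$, $m\in M$, cover $Z\setminus M$. Let $(\theta_m)$ be a subordinate locally finite partition of unity. Define $G(z):=\sum_m\theta_m(z)m$ for $z\notin M$ and $G(z):=z$ for $z\in M$. By (1) and the definition of $\alpha$,

$$
\|G(z)-z\|^2+\alpha^{-2}d(G(z))^2\le\eta^2d(z)^2\qquad\forall z\in Z. \tag{2}
$$

In particular, $G$ is continuous on all of $Z$, and its iterates satisfy

$$
d(G^n(z))\le(\alpha\eta)^nd(z),\qquad\|G^{n+1}(z)-G^n(z)\|\le\eta(\alpha\eta)^nd(z).
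$$

They therefore converge locally uniformly to a continuous map $\Phi\colon Z\to M$. With $L:=\eta(1-\alpha^2\eta^2)^{-1/2}$, the Cauchy–Schwarz inequality and (2) give

$$
\|G(z)-z\|+L\,d(G(z))\le(1+L^2\alpha^2)^{1/2}\,\eta\,d(z)=L\,d(z).
$$

Summing this estimate along the iterates, we obtain $\|\Phi(z)-z\|\le L\,d(z)$. The control component of $\Phi$ is thus a solver with factor $L^2$. It remains to let $\eta\to1$. ∎

The two bounds agree to leading order for small $\alpha$. This identifies the effect of strong regularization. Let

$$
\kappa:=\sup\frac{\big\|\sum_i\theta_iS(u_i)-S(\bar u)\big\|_Y}{\big(\sum_i\theta_i\|u_i-\bar u\|_U^2\big)^{1/2}}\in(0,\infty],
$$

where the supremum runs over all finite convex combinations $\bar u=\sum_i\theta_iu_i$ with a nonzero denominator.

**Corollary 2.4 (Large Tikhonov Parameters).** *In the setting of Theorem 2.3, $\nu(\rho-1)\to\kappa^2$ as $\nu\to\infty$.*

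*Proof.* Let $x=(\bar y,\bar u)=\sum_i\theta_i(S(u_i),u_i)$ and $s^2:=\sum_i\theta_i\|u_i-\bar u\|_U^2>0$. We have $d(x)\le\|\bar y-S(\bar u)\|_Y$ and $\sigma^2\ge\nu s^2$. Hence $\nu\alpha^2\le\kappa^2$.

Next, fix the combination and let $\nu\to\infty$. Then $\sigma^2/\nu\to s^2$. Let $(S(v_\nu),v_\nu)$ be a nearest point to $x$ in $M$, which exists by weak compactness. Since $\nu\|v_\nu-\bar u\|_U^2$ is bounded, we have $v_\nu\to\bar u$ and $S(v_\nu)\rightharpoonup S(\bar u)$. It follows that $\liminf d(x)\ge\|\bar y-S(\bar u)\|_Y$.

Together, these estimates show $\nu\alpha^2\to\kappa^2$, and Theorem 2.3 gives the claim. ∎

**Remark 2.5.**

1. For a solver $F$ and $r<\rho$, the set $\{z\mid J(F(z);z)>rV(z)\}$ is nonempty and *open*, because $z\mapsto J(F(z);z)$ is lower semicontinuous and $V$ is continuous. The targets with several solutions, in contrast, form a meager set by Stechkin's theorem [11]. Every solver thus also violates the factor $r$ on uniquely solvable problems.
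2. By Corollary 2.4, the excess $\rho-1$ never decays faster than $1/\nu$ in the Hilbert space case. It decays at exactly this rate if $S$ is globally Lipschitz, since $\kappa$ is then finite.

## 3. The Exact Price for Elliptic Problems

We now consider the following class of problems.

**Assumption 3.1.** $\Omega$ is a bounded domain of arbitrary dimension, $Y=U=L^2(\Omega)$, $p=2$, and $\nu>0$. The set $\beta\subset\mathbb R^2$ is a maximal monotone graph that contains the origin and is not a straight line. The state $y=S(u)\in H_0^1(\Omega)$ is defined by

$$
-\Delta y+\xi=u,\qquad\xi\in L^2(\Omega),\qquad(y,\xi)\in\beta\ \text{ a.e. in }\Omega. \tag{3}
$$

Let $A=-\Delta$ with domain $\{y\in H_0^1(\Omega)\mid\Delta y\in L^2(\Omega)\}$. Since $(Ay,\beta_\varepsilon(y))_{L^2}\ge0$ for the Yosida approximations $\beta_\varepsilon$, the operator $A+\beta$ is maximal monotone in $L^2(\Omega)$ by the perturbation theorem of [2]. It is strongly monotone by Poincaré's inequality. Consequently, $A+B+\beta$ has an everywhere defined Lipschitz inverse for every bounded, linear, positive semidefinite $B$. In particular, $S$ is well defined and Lipschitz.

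Let $(\lambda_j,\phi_j)$ be the eigenpairs of $A$, with $\lambda_j$ nondecreasing, $(\phi_j)$ orthonormal, and $\phi_1\ge0$. Let $0\le a<b\le\infty$ be the infimum and the supremum of the slopes of the chords of $\beta$. Vertical chords have slope $\infty$, and we use the conventions $1/\infty=0$ and $\arctan\infty=\pi/2$. Define

$$
\vartheta_j^-:=\arctan\big(\sqrt\nu(\lambda_j+a)\big),\qquad\vartheta_j^+:=\arctan\big(\sqrt\nu(\lambda_j+b)\big),
$$

$$
\omega_j:=\tfrac12(\vartheta_j^++\vartheta_j^-),\qquad\gamma_j:=\tfrac12(\vartheta_j^+-\vartheta_j^-),\qquad k_j:=\tan\gamma_j,\qquad k:=k_1 .
$$

The formula

$$
2\gamma_j=\int_a^b\frac{\sqrt\nu\,\mathrm dc}{1+\nu(\lambda_j+c)^2}
$$

shows that $(k_j)$ is positive, nonincreasing, and tends to zero, and that $k<1$. Since $\omega_j\ge\omega_1>0$, the rule $B\phi_j:=\nu^{-1/2}\cot(\omega_j)\phi_j$ defines a bounded, positive semidefinite operator on $L^2(\Omega)$.

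We call $\beta$ *one-sided* if the function $(y,\xi)\mapsto\xi-cy$ is bounded below on $\beta$ for every $c\in(a,b)$, or bounded above on $\beta$ for every $c\in(a,b)$. The graph of a convex or concave function is one-sided, because it has a supporting line of every slope $c\in(a,b)$.

**Theorem 3.2 (Exact Price and an Optimal Solver).** *Let Assumption 3.1 hold and set*

$$
\rho^*:=1+k^2=\frac{2}{1+\cos(\vartheta_1^+-\vartheta_1^-)}\in(1,2).
$$

1. *For every target $z=(y_d,u_d)$, exactly one control $u=F^*(z)$ satisfies the feedback law*
$$
u=u_d+B\big(y_d-S(u)\big). \tag{4}
$$
*The map $F^*$ is globally Lipschitz and has factor $\rho^*$.*
2. *If $\beta$ is one-sided, then no solver has a factor smaller than $\rho^*$. In this case, $\rho=\rho^*$.*

*Proof.* **Step 1: Coordinates.** For $(y,u)\in Z$ with Fourier coefficients $y_j,u_j$, put

$$
t_j:=y_j\cos\omega_j+\sqrt\nu\,u_j\sin\omega_j,\qquad n_j:=-y_j\sin\omega_j+\sqrt\nu\,u_j\cos\omega_j .
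$$

The map $(y,u)\mapsto(t,n)$ is a linear isometry of $Z$ onto $\ell^2\times\ell^2$. We write $|\cdot|$ for the norm of $\ell^2$ and $e_1$ for its first unit vector.

Let $\xi_j:=u_j-\lambda_jy_j$. If $c\in[a,b]$ is finite and $\psi$ is defined by $\arctan(\sqrt\nu(\lambda_j+c))=\omega_j+\psi$, then the addition formulas give

$$
\xi_j-cy_j=\frac{n_j\cos\psi-t_j\sin\psi}{\sqrt\nu\cos(\omega_j+\psi)}. \tag{5}
$$

The choice $c=a$ corresponds to $\psi=-\gamma_j$. In the same way, and also for $b=\infty$,

$$
y_j-\frac{\xi_j}b=\frac{1+\lambda_j/b}{\sin\vartheta_j^+}\,(t_j\sin\gamma_j-n_j\cos\gamma_j).
$$

We multiply these identities and use

$$
\sin2\gamma_j=\sin\vartheta_j^+\cos\vartheta_j^-\,\frac{1-a/b}{1+\lambda_j/b}
$$

to obtain

$$
(\xi_j-ay_j)\Big(y_j-\frac{\xi_j}b\Big)=\frac{1-a/b}{2\sqrt\nu}\Big(k_jt_j^2-\frac{n_j^2}{k_j}\Big). \tag{6}
$$

The prefactor on the right is positive and does not depend on $j$.

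**Step 2: $M$ is a Lipschitz graph over the $t$-space.** Let $(y,u)$ be the difference of two points of $M$ and $\xi:=u-Ay$. By the definition of $a$ and $b$, we have $(\xi-ay)(y-\xi/b)\ge0$ a.e. in $\Omega$. Integration, Parseval's identity, and (6) yield $\sum_jn_j^2/k_j\le\sum_jk_jt_j^2$. Since $k_j\le k$, the coordinates of the difference satisfy

$$
|n|^2\le k\sum_jk_jt_j^2\le k^2|t|^2. \tag{7}
$$

Next, $t_j$ equals $\sqrt\nu\sin\omega_j$ times the $j$-th coefficient of $u+By$. A point $(S(u),u)$ therefore has the same $t$-coordinate as $z$ if and only if (4) holds. In terms of $y=S(u)$, this is the inclusion

$$
(A+B+\beta)(y)\ni u_d+By_d .
$$

Its solution exists, is unique, and is Lipschitz in $z$. So $F^*$ is well defined and Lipschitz, and in our coordinates

$$
M=\{(t,g(t))\mid t\in\ell^2\}
$$

for a map $g\colon\ell^2\to\ell^2$ with $g(0)=0$. By (7), $g$ is $k$-Lipschitz.

**Step 3: The upper bound.** For $z=(t,n)$, the solver $F^*$ returns the point $(t,g(t))$. For every $t'\in\ell^2$,

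$$
|n-g(t)|\le|n-g(t')|+k|t-t'|\le\sqrt{1+k^2}\,\big\|z-(t',g(t'))\big\|.
$$

Hence $J(F^*(z);z)\le(1+k^2)V(z)$, which proves the first claim.

**Step 4: Targets with a small optimal value.** Let $\beta$ be one-sided. After reflecting $\beta$ and $M$ at the origin if necessary, we may assume that $\xi-cy$ is bounded below on $\beta$ for all $c\in(a,b)$.

Fix $q\in(0,k)$. For $j=1$, the angles $\psi=\pm\arctan q$ belong to two slopes $c_\pm\in(a,b)$. Multiply the pointwise lower bounds for $\xi-c_\pm y$ by $\phi_1\ge0$, integrate, and apply (5). This gives a constant $C\ge0$, depending on $q$, such that the first component of $g$ satisfies

$$
g_1(t)\ge q|t_1|-C\qquad\forall t\in\ell^2. \tag{8}
$$

Consider the target $z=(t,se_1)$ with $s>0$. Choose $\epsilon\in\{-1,1\}$ with $\epsilon t_1\ge0$ and set $t':=(t+\epsilon sq\,e_1)/(1+k^2)$. By (8) and $|g(t')|\le k|t'|$,

$$
\begin{aligned}
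V(z)&\le|t-t'|^2+s^2-2sg_1(t')+|g(t')|^2\\
&\le|t-t'|^2+s^2-2\epsilon sq\,t_1'+2sC+k^2|t'|^2\\
&=|t|^2+s^2+2sC-\frac{|t+\epsilon sq\,e_1|^2}{1+k^2}\\
&\le\frac{k^2|t|^2+(1+k^2-q^2)s^2}{1+k^2}+2sC .
\end{aligned} \tag{9}
$$

**Step 5: The lower bound.** Let $F$ be a solver with factor $r\le1+k^2$. We have to show that $r=1+k^2$. By (9), the targets $z=(t,se_1)$ satisfy

$$
J(F(z);z)\le k^2|t|^2+\Gamma,\qquad\Gamma:=r\Big(\frac{1+k^2-q^2}{1+k^2}\,s^2+2sC\Big). \tag{10}
$$

Fix $N\in\mathbb N$ and restrict $t$ to $\mathbb R^N\subset\ell^2$. Write $\Phi(z)=(\tau(t),g(\tau(t)))$ and note that $\tau$ is continuous. On a sphere of $\mathbb R^N$ with $|t|^2>\Gamma/(1-k^2)$, the estimate (10) gives $|t-\tau(t)|<|t|$, and therefore $\langle t,\tau(t)\rangle>0$. By Brouwer's theorem, there is a point $t$ inside this sphere at which the first $N$ components of $\tau:=\tau(t)$ vanish.

For this $t$, we have $t\perp\tau$. Applying (7) to the points $(\tau,g(\tau))$ and $0$ of $M$, we get $|g(\tau)|^2\le kk_{N+1}|\tau|^2$. Hence

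$$
s\le|se_1-g(\tau)|+\sqrt{kk_{N+1}}\,|\tau|,
$$

and the Cauchy–Schwarz inequality yields

$$
J(F(z);z)=|t|^2+|\tau|^2+|se_1-g(\tau)|^2\ge|t|^2+\frac{s^2}{1+kk_{N+1}} .
$$

Comparing with (10) and using $k<1$, we find

$$
\frac1{1+kk_{N+1}}\le r\Big(\frac{1+k^2-q^2}{1+k^2}+\frac{2C}s\Big).
$$

We let $s\to\infty$, then $N\to\infty$, and finally $q\to k$. This gives $r\ge1+k^2$. ∎

**Remark 3.3.**

1. The lower bound only uses targets that are finite linear combinations of eigenfunctions. It is therefore not caused by rough data.
2. If a one-sided $\beta$ is a cone, then (8) holds with $C=0$. The limit $s\to\infty$ is then unnecessary, and the targets in Step 5 have norm $O(s)$ uniformly in $N$ and $q$. The lower bound thus remains valid for solvers that are defined only on an arbitrarily small ball around the origin.

## 4. Tangible Examples

We take $p=2$ throughout this section.

**Example 4.1 (The Elliptic Obstacle Problem).** Let $\beta$ be the subdifferential of the indicator function of $[y_0,\infty)$ for a constant $y_0\le0$. Then (3) is the obstacle problem. We have $a=0$ and $b=\infty$, and $\xi-cy\le-cy_0$ on $\beta$ for all $c>0$. Theorem 3.2 gives

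$$
\rho=\frac{2\sqrt{1+\nu\lambda_1^2}}{\sqrt{1+\nu\lambda_1^2}+\sqrt\nu\,\lambda_1},\qquad B=(A^2+\nu^{-1})^{1/2}-A .
$$

In particular, $\rho\to2$ as $\nu\to0$. The factor two is thus the best continuous guarantee that holds for all $\nu$, on every domain. The same formulas hold for $\beta(y)=e^y-1$, which is convex with $a=0$ and $b=\infty$. A smooth nonlinearity can therefore be as costly as an obstacle.

**Example 4.2 (A Nonsmooth Semilinear Equation).** The equation $-\Delta y+\max(0,y)=u$ of [3, Example 3.2] has $a=0$ and $b=1$. Hence

$$
\rho=1+\tan^2\Big(\frac12\arctan\frac{\sqrt\nu}{1+\nu\lambda_1(\lambda_1+1)}\Big).
$$

By Remark 3.3, this value cannot be improved on any neighborhood of the target $z=0$. It is largest at $\nu=1/(\lambda_1(\lambda_1+1))$. Below this threshold, more regularization *raises* the price of continuity.

**Example 4.3 (Signorini and Parabolic Obstacle Problems).** Let $Y=L^2(\Omega)$ and consider one of the following two maps. Both satisfy Assumption 1.1 by [3, Examples 3.3 and 3.4].

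- $\Omega$ is a bounded Lipschitz domain, $U=L^2(\partial\Omega)$, and $S(u)$ solves the Signorini problem for $-\Delta+1$ with boundary force $u$ and constraint $y\ge0$ on $\partial\Omega$.
- $\Omega$ is a bounded domain, $D\subset\Omega$ is open and nonempty, $U=L^2((0,T)\times D)$, and $S(u)=y(T)$. Here $y$ solves the obstacle problem for the heat equation with source $u$, zero initial and boundary values, and a nonpositive obstacle in $L^2(\Omega)$.

Let $S_0\colon U\to Y$ be the positive linear operator that results from dropping the constraint. We claim that

$$
\rho=1+\frac{\|S_0\|^2}{4\nu}+o(1/\nu)\qquad\text{as }\nu\to\infty .
$$

By Corollary 2.4, it suffices to show $\kappa=\|S_0\|/2$.

Let $v\ge0$, let $y$ and $y'$ be the states of $u$ and $u+v$, and let $w\ge0$ be the unconstrained state of $v$. Test the two variational inequalities with $y-e$ and $y'+e$ for $e=(y-y')^+$, and with $y+e$ and $y'-e$ for $e=(y'-y-w)^+$. Both functions $e$ then vanish, so $0\le S(u+v)-S(u)\le S_0v$. Consequently,

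$$
-S_0(u_i-\bar u)^-\le S(u_i)-S(\bar u)\le S_0(u_i-\bar u)^+
$$

for all controls $u_i$ and $\bar u$. If $\bar u=\sum_i\theta_iu_i$, then $\sum_i\theta_i(u_i-\bar u)^\pm=\frac12\sum_i\theta_i|u_i-\bar u|$. Averaging the last display thus gives $\kappa\le\|S_0\|/2$.

Conversely, for $v\ge0$ and $s>0$, we have $S(0)=0$ and $S(sv)=sS_0v$. The state $S(-sv)$ is zero in the first case and lies between the obstacle and zero in the second. The controls $\pm sv$ with equal weights and $s\to\infty$ yield $\kappa\ge\|S_0v\|/(2\|v\|)$ for $v\neq0$. As $S_0$ is positive, its norm is the supremum over nonnegative $v$, and the claim follows.

**Example 4.4 (Sharpness of the Upper Bound in Theorem 2.3).** Let $Y=U=\mathbb R$ and $S(u)=|u|$, as in [3, Remark 2.5]. Take $y_d=1$. A solver with a finite factor returns $\pm1$ at $u_d=\pm1$, so it returns $0$ at some $u_d\in(-1,1)$. There, $J\ge1$ and $V\le\nu/(1+\nu)$. Thus $\rho\ge1+1/\nu$.

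On the other hand, a convex combination $x=(\bar y,\bar u)$ of points of $M$ has $\bar y\ge|\bar u|$ and

$$
d(x)^2=\frac{\nu}{1+\nu}(\bar y-|\bar u|)^2,\qquad\sigma^2\ge\nu(\bar y^2-\bar u^2)\ge\nu(\bar y-|\bar u|)^2 .
$$

So $\alpha^2\le1/(1+\nu)$, and Theorem 2.3 forces $\rho=1+1/\nu=(1-\alpha^2)^{-1}$. As $\nu$ varies, the upper bound is attained for every $\alpha\in(0,1)$.

**Example 4.5 (Finitely Many Solvers).** One may try to avoid the lower bounds by running several solvers and keeping the best result. In general, this does not help. Let $Y=\mathbb R$, $U=\ell^2$, and

$$
S(u):=\sup_{i\ge1}\,(u_i-i)^+ .
$$

This map is convex, non-affine, and $1$-Lipschitz. It is weakly sequentially continuous, since only finitely many $i$ matter on a bounded set. The trivial solver $F(z)=u_d$ has factor $1+1/\nu$, because

$$
|S(u_d)-y_d|\le|S(u)-y_d|+\|u-u_d\|\le(1+1/\nu)^{1/2}J(u;z)^{1/2}\qquad\forall u\in U.
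$$

We claim that *no finite family of solvers guarantees a smaller factor.* Suppose that solvers $F_1,\dots,F_K$ and some $\varepsilon\in(0,1)$ satisfy

$$
\min_lJ(F_l(z);z)\le(1-\varepsilon)^2(1+1/\nu)V(z)\qquad\forall z\in Z.
$$

Choose $N>\max\{\nu^{-1/2},K/(\nu\varepsilon^2)\}$. For $x$ in the standard simplex $\Sigma\subset\mathbb R^N$, consider the target with $y_d=1$, $(u_d)_i=i+1-x_i$ for $i\le N$, and $(u_d)_i=0$ for $i>N$. Put $\mu:=\min_ix_i\le1/N$ and $v^l:=F_l(z)-u_d$. For $\|v\|\le1$, we have

$$
S(u_d+v)-y_d=\max\Big\{-1,\ \max_{i\le N}(v_i-x_i)\Big\}.
$$

Increasing a component of $u_d$ with $x_i=\mu$ by $\mu/(1+\nu)$ shows that $V(z)\le\mu^2\nu/(1+\nu)$. Some solver thus achieves $J\le(1-\varepsilon)^2\mu^2$, and the closed sets

$$
C_i:=\big\{x\in\Sigma\ \big|\ \exists\,l:\ \nu\|v^l\|^2\le\mu^2,\ \ v^l_i\ge x_i-(1-\varepsilon)\mu\big\},\qquad i\le N,
$$

cover $\Sigma$. If $\mu=0$, then $x\in C_i$ holds exactly when $x_i=0$.

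The sets $C_i$ have a common point. Otherwise, the normalized vector $(\operatorname{dist}(x,C_i))_i$ would map $\Sigma$ continuously into its boundary and each facet into itself, which is impossible by Brouwer's theorem. At a common point, we must have $\mu>0$. So for every $i\le N$, there is an $l$ with $v_i^l\ge\varepsilon\mu$ and $\|v^l\|^2\le\mu^2/\nu$. Each $l$ can serve at most $1/(\nu\varepsilon^2)$ indices, which contradicts the choice of $N$.

## 5. Concluding Remarks

Under Assumption 1.1, the instability found in [3] cannot be removed by accepting an arbitrarily small relative or any bounded absolute loss of optimality. For the elliptic problems of Section 3, on the other hand, a Lipschitz solver always stays within a factor of two, and Theorem 3.2 gives the exact limit for one-sided nonlinearities.

Three questions are not settled here. First, for graphs that are not one-sided, such as $\beta(y)=y^3$, Theorem 3.2 provides only an upper bound. Second, our lower bounds let both $y_d$ and $u_d$ vary, as in [3], and they make no statement about a fixed desired control. Third, algorithms with discrete decisions, such as line searches or restarts, need not be continuous. Example 4.5 covers the best of finitely many continuous runs for one particular $S$, but we do not know the optimal factor of $K\ge2$ solvers for the obstacle problem.
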